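# Guarding against large errors by aggregating specialized experts

Claude

*Autonomous unpublished manuscript*

### The optimal guarantees on the quantiles of the residuals, and their price in mean squared error

**Abstract.** Devaine, Gaillard, Goude and Stoltz observed on electricity data that aggregating specialized experts lowers both the mean squared error and the quantiles of the absolute residuals. We ask how much of this can be guaranteed on arbitrary sequences. We construct one rule whose number of errors above $2r$ is at most $4/3$ times the number of errors above $r$ of any expert, at all thresholds $r$ at once and up to lower-order terms. Neither constant can be reduced, however much the other is relaxed. For deterministic rules, $4/3$ becomes $2$. No guarantee of this form is compatible with sublinear regret in square loss: if the square loss is to stay within a factor $\rho\le 5/4$ of that of each expert, the best factor on the counts is exactly $1+1/(4(\rho-1))$. The conflict disappears when the largest errors are summed rather than counted. Any deterministic rule can then be brought within the optimal factor $2$ of every convex combination of experts, at a sublinear cost in square loss.

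## 1 Introduction and motivation

We study sequential prediction with specialized (or sleeping) experts, a framework due to Blum (1997) and Freund et al. (1997). At each round some of the experts issue forecasts, a rule combines them, and the outcome is disclosed. No stochastic assumption is made. The usual guarantees bound the cumulative value of one loss function, chosen beforehand.

Devaine et al. (2013) applied such rules to electricity consumption, where an occasional large error can be very costly. Their Section 5.6 therefore compares the 50%, 75% and 90% quantiles of the absolute residuals of the rules with those of the best expert and of the best convex combination. The comparison is favorable, and the authors conclude that aggregation improves accuracy and robustness together. Their theorems, however, cover only accuracy.

This suggests a question which, as far as we know, has not been studied. *Can one rule guarantee that its whole distribution of errors compares well with that of every expert, and can it do so while keeping its guarantee in square loss?*

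For a single threshold $r$, randomized exponential weights on the loss $\mathbb I\{|x-y|>r\}$ answer the first half. The difficulty is that different thresholds call for different predictions, while the rule may issue only one.

#### Contributions and outline of the paper

Section 2 describes the rules and states three results.

- Theorem 1 determines all the guarantees that can hold for the numbers of large errors. Its core is an inequality on sequences of sets (Lemma 2), which applies in any metric space.
- Theorem 2 gives the exact trade-off between these guarantees and the square loss, when the latter may deteriorate by at most 25%.
- Theorem 3 shows that there is no such trade-off for sums of the largest errors.

Sections 3 and 4 prove the lower bounds, all of which use two constant experts. The upper bounds are proved in the appendix.

## 2 Aggregation of specialized experts under constraints on large errors

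Observations $y_1,\dots,y_T\in[0,1]$ are predicted in turn, where $T\ge2$ is known. At round $t$, a nonempty set $E_t\subset\{1,\dots,N\}$ of active experts provides forecasts $f_{j,t}\in[0,1]$, whose convex hull is denoted by $H_t$. A rule chooses a distribution $\nu_t$ on $H_t$, draws $\widehat y_t$ from it, and then sees $y_t$. It is deterministic if each $\nu_t$ is a Dirac mass. The data are arbitrary and fixed in advance, and expectations refer to the draws of the rule.

We write $\widehat e_t=|\widehat y_t-y_t|$ and $e_{j,t}=|f_{j,t}-y_t|$. The rule is compared with expert $j$ on the rounds $\mathcal T_j=\{t:j\in E_t\}$, through the counts and square losses

$$
\widehat C_j(r)=\sum_{t\in\mathcal T_j}\mathbb I\{\widehat e_t>r\},\quad
C_j(r)=\sum_{t\in\mathcal T_j}\mathbb I\{e_{j,t}>r\},\quad
\widehat L_j=\sum_{t\in\mathcal T_j}\widehat e_t^{\,2},\quad
L_j=\sum_{t\in\mathcal T_j}e_{j,t}^2 .
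$$

Let $c,\kappa,\rho\ge1$. The pair $(c,\kappa)$ is *achievable* if, for every $N$ and every finite set of thresholds $\mathcal R\subset(0,1]$, there are rules (one per horizon) such that, uniformly over the data,

$$
\mathbb E\,\widehat C_j(cr)\le\kappa\,C_j(r)+o(T)\qquad\text{for all } j \text{ and all } r\in\mathcal R. \tag{1}
$$

The triple $(c,\kappa,\rho)$ is achievable if the same rules can also satisfy

$$
\mathbb E\,\widehat L_j\le\rho\,L_j+o(T)\qquad\text{for all } j. \tag{2}
$$

### 2.1 Meeting several comparisons at once

Consider $M$ comparisons. Before round $t$, comparison $i$ specifies a cost $u_{i,t}:H_t\times[0,1]\to[0,1]$, lower semicontinuous in its first argument, and a benchmark $v_{i,t}:[0,1]\to[0,1]$. We require that all comparisons could be met if the law of the outcome were known.

> **Condition (C).** For every $t$ and every finitely supported distribution $\mu$ on $[0,1]$, there is a distribution $\nu$ on $H_t$ such that independent variables $A\sim\nu$ and $Y\sim\mu$ satisfy $\mathbb E\,u_{i,t}(A,Y)\le\mathbb E\,v_{i,t}(Y)$ for all $i$.

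Set $\Gamma=\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$ and

$$
\Lambda=1+\ln(M|\Gamma|),\qquad \Phi_M(x)=x+9\sqrt{\Lambda x}+8\Lambda .
$$

---

*Initialization*: $w_{i,\gamma,1}=1$ for $i\le M$ and $\gamma\in\Gamma$.

*For* each round $t=1,\dots,T$:

1. Set $W_{i,t}=\sum_{\gamma}\gamma\,w_{i,\gamma,t}$ and choose $\nu_t$ such that, for all $y\in[0,1]$,
$$\sum_i W_{i,t}\,z_{i,t}(y)\le0,\qquad\text{where } z_{i,t}(y)=\int u_{i,t}(a,y)\,d\nu_t(a)-v_{i,t}(y).$$
2. Draw $\widehat y_t\sim\nu_t$ and observe $y_t$.
3. Set $w_{i,\gamma,t+1}=w_{i,\gamma,t}\bigl(1+\gamma\,z_{i,t}(y_t)\bigr)$.

**Figure 1.** The generic aggregation rule. It has no parameter to tune.

---

**Lemma 1.** *Under Condition (C), step 1 of Figure 1 can always be carried out. Whenever it is carried out at every round,*

$$
\sum_{t=1}^T\mathbb E\,u_{i,t}(\widehat y_t,y_t)\le\Phi_M\Bigl(\sum_{t=1}^Tv_{i,t}(y_t)\Bigr)\qquad\text{for all } i .
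$$

This lemma assembles known tools, and Appendix A proves it for completeness. Step 1 is the approachability condition of Blackwell (1956); see also Lee et al. (2022). The update comes from Cesa-Bianchi et al. (2007) and Gaillard et al. (2014), and the mixture over rates from Koolen and van Erven (2015). Our task is to find the best constants for which (C) holds.

### 2.2 Controlling the number of large errors

**Theorem 1.** *Let $M=N|\mathcal R|$. There are a randomized rule and a deterministic rule which guarantee, respectively,*

$$
\mathbb E\,\widehat C_j(2r)\le\tfrac43\,\Phi_M\bigl(C_j(r)\bigr)
\qquad\text{and}\qquad
\widehat C_j(2r)\le2\,\Phi_M\bigl(C_j(r)\bigr)
$$

*for all data, all $j$ and all $r\in\mathcal R$. A pair $(c,\kappa)$ is achievable if and only if $c\ge2$ and $\kappa\ge4/3$. It is achievable by deterministic rules if and only if $c\ge2$ and $\kappa\ge2$.*

There is thus no trade-off between the two constants. The deterministic rule predicts a point covered by the largest total weight of intervals $[f_{j,t}-r,f_{j,t}+r]$. The randomized rule solves at each round a linear program with $O(M)$ variables and constraints.

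The constant $4/3$ comes from the following inequality, proved with the theorem in Appendix B.

**Lemma 2.** *Let $\mu$ be a distribution on a finite set $\Omega$, and let $D_1,\dots,D_n\subset\Omega$. Write $a\sim_k y$ if one of $D_1,\dots,D_k$ contains both $a$ and $y$. There is a distribution $\nu$ on $\Omega$ such that independent variables $A\sim\nu$ and $Y\sim\mu$ satisfy*

$$
\mathbb P(A\not\sim_kY)\le\tfrac43\,\mathbb P(Y\notin D_k)\qquad\text{for all } k .
$$

A fine grid of thresholds gives a statement on the whole distribution of the residuals.

**Corollary 1.** *Run the randomized rule with $\mathcal R=\{1/T,2/T,\dots,1\}$. Let $\varepsilon\in(0,1)$ and $\ell=\ln(NT/\varepsilon)$. With probability at least $1-\varepsilon$, for all $j$ and all $r\in[0,1]$,*

$$
\widehat C_j(2r+2/T)\le\tfrac43\,C_j(r)+O\Bigl(\sqrt{C_j(r)\,\ell}+\ell\Bigr).
$$

In the bounds of this section, $O(\cdot)$ hides only numerical constants. As an illustration, up to vanishing corrections in level and value, the 90% quantile of the rule on $\mathcal T_j$ is at most twice the 92.5% quantile of expert $j$.

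*Remark 1.* Devaine et al. must issue 48 half-hourly forecasts at once. Running one copy of the rule per half hour respects this constraint. It yields the guarantee for each half hour separately, which is how they report their quantiles.

### 2.3 Controlling the number of large errors together with the square loss

**Theorem 2.** *Let $\kappa\ge2$ and $M=N(|\mathcal R|+1)$. There is a rule such that, for all data, all $j$ and all $r\in\mathcal R$,*

$$
\mathbb E\,\widehat C_j(2r)\le\kappa\,\Phi_M\bigl(C_j(r)\bigr)
\qquad\text{and}\qquad
\mathbb E\,\widehat L_j\le\Bigl(1+\frac1{4(\kappa-1)}\Bigr)\Phi_M(L_j).
$$

*Moreover, a triple $(c,\kappa,\rho)$ with $\rho\le5/4$ and any $\kappa\ge1$ is achievable if and only if*

$$
c\ge2\qquad\text{and}\qquad(\kappa-1)(\rho-1)\ge\tfrac14 .
$$

The upper bound is proved in Appendix C. The case $\rho=1$ shows that *a rule with sublinear regret in square loss cannot satisfy (1) at all thresholds, whatever $c$ and $\kappa$ are*. This covers the exponentially weighted, specialist and fixed-share rules of Devaine et al., and their gradient versions, under any tuning that gives sublinear regret. The favorable quantiles that they observed therefore depend on properties of their data.

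### 2.4 Controlling the sums of the largest errors with respect to convex combinations

For a convex weight vector $\mathbf q$, let

$$
\mathbf q(E_t)=\sum_{j\in E_t}q_j,\qquad f_{\mathbf q,t}=\sum_{j\in E_t}\frac{q_j}{\mathbf q(E_t)}f_{j,t},\qquad e_{\mathbf q,t}=|f_{\mathbf q,t}-y_t| .
$$

As in Freund et al. (1997), round $t$ has weight $\mathbf q(E_t)$ in comparisons with $\mathbf q$, and rounds of weight zero are ignored. For $e\in[0,1]^T$ and $k\in[1,T]$, define

$$
\begin{aligned}
\mathrm{Top}_{k,\mathbf q}(e)&=\max\Bigl\{\sum_t\omega_te_t:\ 0\le\omega_t\le\mathbf q(E_t),\ \sum_t\omega_t\le k\Bigr\}\\
&=\min_{r\ge0}\Bigl\{kr+\sum_t\mathbf q(E_t)(e_t-r)_+\Bigr\}.
\end{aligned}\tag{3}
$$

The second expression is the dual linear program, as in Rockafellar and Uryasev (2000), and its minimum is attained in $[0,1]$. If $\mathbf q$ is the Dirac mass on $j$ and $k$ is an integer, (3) is the sum of the $k$ largest errors on $\mathcal T_j$, an unnormalized expected shortfall.

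**Theorem 3.** *Given any deterministic rule, with predictions $x_t$, there is a deterministic rule such that, for all data, all $\mathbf q$ and all $k\in[1,T]$,*

$$
\mathrm{Top}_{k,\mathbf q}(\widehat e)\le2\,\mathrm{Top}_{k,\mathbf q}(e_{\mathbf q})+O\Bigl(\sqrt{k\ln(NT)}+\ln(NT)\Bigr),
$$

*and such that, both for $\omega_t=1$ and for $\omega_t=\mathbf q(E_t)$,*

$$
\sum_t\omega_t\,\widehat e_t^{\,2}\le\sum_t\omega_t(x_t-y_t)^2+O\Bigl(\sqrt{T\ln(NT)}+\ln(NT)\Bigr).
$$

*No rule, even a randomized one judged in expectation, satisfies the first inequality with a factor below $2$ and a remainder $o(T)$.*

The upper bound is proved in Appendix D. The given rule may be any of those of Devaine et al., including their empirically tuned ones. Its mean squared error is then preserved up to a vanishing term. The first remainder scales with $k$ rather than $T$, so the bound is informative for very rare errors.

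#### Literature review of simultaneous guarantees

Earlier work falls into three groups.

The first obtains sublinear regret for many losses at once. Chernov and Vovk (2009) treat proper mixable losses, including for specialized experts. Omniprediction (Gopalan et al., 2022) and its online relatives go much further; see Frongillo et al. (2026), Kim et al. (2026) and Liu et al. (2026). There, the losses share an optimal report, or each loss may post-process the forecast. We evaluate one point forecast under losses with conflicting minimizers, which makes multiplicative constants unavoidable. Even-Dar et al. (2006) prove a different impossibility, for mean-variance criteria.

The second group is offline. Han et al. (2022) choose one facility among given sites so as to approximate several sums of largest distances. They obtain the tight factor $1+\sqrt2$ for two such sums and discuss a factor $3$ for all of them. The factor $2$ given by a centroid is folklore in this area, and we claim no novelty for the one-round inequality behind Theorem 3. The 1-center problem with outliers (see Narayanan, 2018) counts distant points, for one outlier fraction at a time. Lemma 2, applied to balls sorted by radius, handles all fractions with one lottery.

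The third group concerns voting. The factor $2$ for deterministic binary prediction is due to Littlestone and Warmuth (1994). Choosing a point covered by the most intervals goes back to Marzullo (1984), and Gasparin and Ramdas (2024) merge uncertainty sets by majority vote, with a factor $2$ in miscoverage. The deterministic half of Theorem 1 builds on these ideas. We know of no precedent for the constant $4/3$ in this problem or for the trade-off of Theorem 2.

## 3 Methodology followed in the lower bounds

All lower bounds allow the rule to predict anywhere in $[0,1]$. Except in Section 4.3, we use two constant, always active experts, and independent outcomes with a common finitely supported law $\mu$.

Let $A$ have the law of $\widehat y_t$ at a uniformly drawn round $t$, and let $Y\sim\mu$ be independent of $A$. Since $\widehat y_t$ and $y_t$ are independent, averaging (1) and (2) over the data gives, for an expert with constant forecast $f$,

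$$
\mathbb P(|A-Y|>cr)\le\kappa\,\mathbb P(|f-Y|>r)+o(1), \tag{4}
$$

$$
\mathbb E(A-Y)^2\le\rho\,\mathbb E(f-Y)^2+o(1). \tag{5}
$$

The law of $A$ depends on $T$. All other quantities are held fixed as $T\to\infty$.

*Remark 2.* The constructions use small thresholds, but the lower bounds do not hinge on typical errors. One may run them on a small fixed fraction of the rounds and let both experts be exact afterwards. The thresholds are then arbitrarily large multiples of the root mean square errors of the experts.

## 4 The hard sequences

### 4.1 A first sequence: Rare peaks force the factor 2

Let $Y$ be Bernoulli with parameter $\theta\in(0,1)$, and let the experts forecast $0$ and $1/2$.

Suppose that (1) holds with $c<2$. Take $\mathcal R=\{\delta,1/2\}$ with $c\delta<1-c/2$. The second expert never errs by more than $1/2$, so (4) gives $\mathbb P(|A-1|>c/2)=o(1)$. Hence $A>c\delta$ with probability $1-o(1)$. Applying (4) to the first expert at threshold $\delta$ yields $1-\theta\le\kappa\theta$, which fails for small $\theta$.

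Suppose next that the first inequality of Theorem 3 holds in expectation with a factor $c$ and a remainder $o(T)$. With $k=T$ and the first expert,

$$
(1-\theta)\,\mathbb EA\le\mathbb E|A-Y|\le c\theta+o(1).
$$

Now take $k=\theta T$ and the second expert, for which (3) equals $\theta T/2$. The number of rounds with $y_t=1$ exceeds $k$ by $O(\sqrt T)$ in expectation. The errors of the rule on these rounds have expected sum $\theta T(1-\mathbb EA)$. Hence $1-\mathbb EA\le c/2+o(1)$. Combining the two bounds gives $1-c\theta/(1-\theta)\le c/2$, and $\theta\to0$ yields $c\ge2$.

### 4.2 A second sequence: Two regimes force the factor 4/3

Fix $c$ and choose $r>0$ with $2cr<1-r$. Let $Y=0$ with probability $1/3$, and otherwise let $Y$ be uniform on $n$ distinct points of $[1-r,1]$. The experts forecast $0$ and $1$. Choose $\delta\in(0,r]$ with $2c\delta$ smaller than every gap in the support of $Y$, and set $p=\mathbb P(A\le c\delta)$.

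At most one support point lies within $c\delta$ of $A$. So (4), for the first expert and the threshold $\delta$, gives

$$
1-\frac p3-\frac2{3n}\le\frac{2\kappa}3+o(1).
$$

No prediction lies within $cr$ of both $0$ and $[1-r,1]$. So (4), for the second expert and the threshold $r$, gives

$$
\frac{2p}3+\frac{1-p}3\le\frac\kappa3+o(1).
$$

Adding the two inequalities yields $\kappa\ge4/3-2/(3n)$, and $n$ is arbitrary.

### 4.3 A third sequence: Deterministic rules

This is the classical argument for binary prediction. The experts forecast $0$ and $1$, the threshold satisfies $cr<1/2$, and $y_t$ is an element of $\{0,1\}$ farthest from $\widehat y_t$. Then $\widehat C_j(cr)=T$ for both experts, while $C_1(r)+C_2(r)=T$. Hence $\kappa\ge2$. This completes the lower bounds of Theorem 1.

### 4.4 A fourth sequence: The mode against the mean

Let $(c,\kappa,\rho)$ be achievable with $\kappa\ge3/2$. Let $Y$ be Bernoulli with parameter $\theta=1/(2\kappa-1)\le1/2$, and let the experts forecast $0$ and $\theta$. Take a threshold $\delta$ with $c\delta<\theta$, and let $p$ be the probability that $A$ lies within $c\delta$ of $\{0,1\}$.

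We have $\mathbb P(|A-Y|\le c\delta)\le p(1-\theta)$. Therefore (4) for the first expert gives

$$
p\ge\frac{1-\kappa\theta}{1-\theta}-o(1)=\frac12-o(1).
$$

Since $\mathbb E(A-Y)^2=\theta(1-\theta)+\mathbb E(A-\theta)^2$, inequality (5) for the second expert gives

$$
p\,(\theta-c\delta)^2\le(\rho-1)\,\theta(1-\theta)+o(1).
$$

Letting $T\to\infty$ and then $\delta\to0$, we obtain

$$
\rho-1\ge\frac{\theta}{2(1-\theta)}=\frac1{4(\kappa-1)} .
$$

If $\kappa<3/2$, the triple $(c,3/2,\rho)$ is also achievable, which forces $\rho\ge3/2>5/4$. Together with Section 4.1, this proves the lower bound of Theorem 2.

## 5 Conclusions

Aggregation can be guaranteed to be robust, at a price that depends on how robustness is measured. For counts of large errors, the optimal constants are $2$ on the size of the errors and $4/3$ on their frequency. Approaching the square loss of the best expert makes the second constant diverge along an exact hyperbola. For sums of the largest errors, the optimal factor is $2$, and it costs nothing asymptotically in square loss.

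We have not determined the joint trade-off in the remaining range $4/3\le\kappa<2$, where necessarily $\rho>5/4$. Nor have we evaluated the rules on real data.

## A Proof of Lemma 1

We use the minimax theorem of Fan (1953) in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space and $Z$ a convex set. If $g:X\times Z\to\mathbb R$ is convex and lower semicontinuous on $X$ and concave on $Z$, then $\min_X\sup_Zg=\sup_Z\min_Xg$.

Take for $X$ the distributions on $H_t$ with the weak topology, for $Z$ the finitely supported distributions on $[0,1]$, and

$$
g(\nu,\mu)=\sum_iW_{i,t}\,\mathbb E\bigl[u_{i,t}(A,Y)-v_{i,t}(Y)\bigr].
$$

Condition (C) gives $\sup_Z\min_Xg\le0$. Hence a suitable $\nu_t$ exists.

By step 1, the sum of the weights never increases, so every weight stays at most $M|\Gamma|$. Fix $i$, and write $U$ and $V$ for its cumulative expected cost and its cumulative benchmark. We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\sum_tz_{i,t}(y_t)^2\le U+V$. Thus $U-V\le\Lambda/\gamma+\gamma(U+V)$ for each $\gamma\in\Gamma$. Since $\gamma\le1/2$, this implies

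$$
U-V\le2\Lambda/\gamma+4\gamma V .
$$

If $V<2\Lambda$, the choice $\gamma=1/2$ gives $U-V\le8\Lambda$. Otherwise $\gamma^\star=\sqrt{\Lambda/(2V)}$ lies in $[1/T,1/2]$, so $\Gamma$ contains some $\gamma\in(\gamma^\star/2,\gamma^\star]$. This choice gives $U-V\le6\sqrt{2\Lambda V}\le9\sqrt{\Lambda V}$. ∎

## B Proofs of Lemma 2, Theorem 1 and Corollary 1

### Proof of Lemma 2

Let $s_k=\mu(D_k)$. Delete every set with $s_k\le\max\{1/4,s_1,\dots,s_{k-1}\}$. Deletion only shrinks the relations $\sim_k$. The inequality for a deleted set is either trivial or implied by the inequality for an earlier retained set. We may therefore assume that

$$
1/4=s_0<s_1<\dots<s_n .
$$

For $h:\Omega\to\mathbb R_+$, put

$$
\mu(h)=\sum_ah(a)\mu(a),\qquad G_k(h)=\sum_{(a,y):\,a\sim_ky}h(a)\mu(a)\mu(y),\qquad\tau_k=\frac{4s_k-1}3,
$$

so that $G_0=0$ and $\tau_0=0$. We seek $h$ with $\mu(h)=1$ and $G_k(h)\ge\tau_k$ for all $k$; then $\nu=h\mu$ is as required. Let $m\ge0$ be the largest index with $s_m\le1/2$.

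[First part: *The sets of mass at most one half*] Start from $h_0=0$. For $k=1,\dots,m$, define

$$
h_k=\max\{h_{k-1},\,\lambda_k\mathbb I_{D_k}\},
$$

where $\lambda_k\ge0$ is the smallest value for which $G_k(h_k)\ge\tau_k$. Since $G_k(\lambda\mathbb I_{D_k})\ge\lambda s_k^2$, this value exists and

$$
\lambda_k\le\tau_k/s_k^2 . \tag{6}
$$

If $\lambda_k=0$, then $h_k=h_{k-1}$. Otherwise $G_k(h_k)=\tau_k$ by continuity. The function $h_k-h_{k-1}$ is nonnegative and supported on $D_k$, and $G_k(h_{k-1})\ge G_{k-1}(h_{k-1})\ge\tau_{k-1}$. In both cases,

$$
s_k\,\mu(h_k-h_{k-1})\le G_k(h_k)-G_k(h_{k-1})\le\tau_k-\tau_{k-1}.
$$

Summing over $k$,

$$
\mu(h_m)\le\frac43\sum_{k=1}^m\frac{s_k-s_{k-1}}{s_k}\le\frac43\int_{1/4}^{1/2}\frac{ds}s=\frac43\ln2<1 .
$$

If $m=n$, adding a constant to $h_m$ concludes the proof. Otherwise, set $h=h_m+\lambda\mathbb I_{D_{m+1}}$, with $\lambda>0$ such that $\mu(h)=1$. The inequalities for $k\le m$ hold because $h\ge h_k$.

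[Second part: *The sets of mass above one half*] Fix $k>m$. For $g:\Omega\to\mathbb R_+$, define

$$
\Psi_g(y)=g(y)\sum_{a:\,a\not\sim_ky}\mu(a)-\sum_{a:\,a\sim_ky}g(a)\mu(a).
$$

This quantity is additive in $g$, and it is nonpositive where $g(y)=0$. If $y\in D_i$ for some $i\le k$ and $g\ge g(y)\,\mathbb I_{D_i}$, then

$$
\Psi_g(y)\le g(y)(1-s_i)-g(y)s_i=g(y)(1-2s_i). \tag{7}
$$

Since $s_{m+1}>1/2$, it follows that $\Psi_g\le0$ everywhere for $g=\lambda\mathbb I_{D_{m+1}}$.

If $h_m(y)>0$, there is $i\le m$ with $y\in D_i$, $h_m(y)=\lambda_i$ and $h_m\ge\lambda_i\mathbb I_{D_i}$. (This is why the first part uses maxima rather than sums.) By (6) and (7),

$$
\Psi_{h_m}(y)\le\frac{(4s_i-1)(1-2s_i)}{3s_i^2}=\frac13-\frac{(3s_i-1)^2}{3s_i^2}\le\frac13 .
$$

Hence $\Psi_h\le1/3$ on $\Omega$.

Finally, if $A\not\sim_kY$, then $A$ or $Y$ lies outside $D_k$. A union bound and the symmetry of $\sim_k$ give

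$$
\begin{aligned}
\mathbb P(A\not\sim_kY)&\le\sum_{y\notin D_k}\mu(y)\Bigl(h(y)\sum_{a:\,a\not\sim_ky}\mu(a)+\sum_{a:\,a\not\sim_ky}h(a)\mu(a)\Bigr)\\
&=\sum_{y\notin D_k}\mu(y)\bigl(1+\Psi_h(y)\bigr)\le\frac43(1-s_k).\qquad∎
\end{aligned}
$$

### Proof of the upper bounds of Theorem 1

Let $\Pi_t$ be the projection onto $H_t$. We repeatedly use the following fact:

$$
\Pi_t(a)\text{ lies between } a \text{ and } f,\quad\text{for all } a\in\mathbb R \text{ and } f\in H_t. \tag{8}
$$

In particular, if $j\in E_t$ and the interval $I_{j,r}=[f_{j,t}-r,f_{j,t}+r]$ contains $a$, then it contains $\Pi_t(a)$.

Index the comparisons by the pairs $(j,r)$. For $j\in E_t$, take

$$
u(a,y)=\kappa^{-1}\,\mathbb I\{|a-y|>2r\},\qquad v(y)=\mathbb I\{y\notin I_{j,r}\}, \tag{9}
$$

and take $u=v=0$ for $j\notin E_t$. The cost $u$ is lower semicontinuous in $a$.

[First part: *The randomized rule, $\kappa=4/3$*] Let $\mu$ have finite support $\Omega$. List the intervals $I_{j,r}$ of the active experts by nondecreasing radius $r_1\le r_2\le\cdots$, and apply Lemma 2 to their intersections with $\Omega$. If $A\sim_kY$, then $\Pi_t(A)$ and $Y$ lie in a common interval of radius at most $r_k$, so $|\Pi_t(A)-Y|\le2r_k$. The law of $\Pi_t(A)$ thus satisfies (C), and Lemma 1 gives the bound.

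As for the implementation, this argument uses only the intervals to which $A$ belongs. Before projecting, we may therefore move $A$ to the largest left endpoint of those intervals, or to any left endpoint if it belongs to none. So $\nu_t$ can be supported on at most $M$ known points. The functions $z_{i,t}$ are then constant on the cells of a common partition of $[0,1]$ into $O(M)$ points and intervals, and step 1 is a linear program of the stated size.

[Second part: *The deterministic rule, $\kappa=2$*] Let

$$
F(x)=\sum_{j\in E_t}\sum_{r\in\mathcal R}W_{(j,r),t}\,\mathbb I\{x\notin I_{j,r}\}.
$$

This function takes finitely many values, and by (8) it has a global minimizer $\widehat y_t\in H_t$. Two points more than $2r$ apart cannot both lie in $I_{j,r}$. Hence, for every $y$,

$$
\sum_{j\in E_t}\sum_{r\in\mathcal R}W_{(j,r),t}\,\mathbb I\{|\widehat y_t-y|>2r\}\le F(\widehat y_t)+F(y)\le2F(y).
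$$

The Dirac mass at $\widehat y_t$ therefore fulfils step 1, and Lemma 1 applies. ∎

### Proof of Corollary 1

The distributions $\nu_t$ depend only on the data, so each $\widehat C_j(2r)$ is a sum of independent Bernoulli variables. By Bernstein's inequality, such a sum with mean $U$ exceeds $U+\sqrt{2U\ell}+\ell$ with probability at most $e^{-\ell}$. Take a union bound over the $NT$ pairs $(j,r)$, and apply Theorem 1, in which $\Lambda=O(\ell)$.

For a general $r\in[0,1]$, pick a grid point $r'\in[r,r+1/T]$. Then $\widehat C_j(2r+2/T)\le\widehat C_j(2r')$ and $C_j(r')\le C_j(r)$. ∎

## C Proof of the upper bound of Theorem 2

Let $\beta=\kappa-1\ge1$ and $\rho=1+1/(4\beta)$. To the comparisons (9), add one comparison per expert, with $u(a,y)=(a-y)^2/\rho$ and $v(y)=(f_{j,t}-y)^2$ when $j\in E_t$, and $u=v=0$ otherwise. By Lemma 1, it suffices to verify (C).

[First part: *Definition of $\nu$*] Let $Y\sim\mu$ have mean $\bar y$ and variance $\sigma^2$. After a reflection if necessary, assume that $\mathbb P(Y\le\bar y)\ge1/2$. Let $Q(s)=\min\{x:\mathbb P(Y\le x)\ge s\}$ and $s_0=\beta/(1+\beta)\ge1/2$.

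Draw $\xi$, independently of $Y$, with density $\beta/s^2$ on $(s_0,1)$, so that

$$
\mathbb P(\xi\le s)=1-\beta\,\frac{1-s}s\qquad\text{for } s\in[s_0,1]. \tag{10}
$$

Set $A=\min\{Q(\xi),\bar y\}$, and let $\nu$ be the law of $\Pi_t(A)$.

[Second part: *The counts*] Let $I_{j,r}=[a,b]$ have mass $s$ under $\mu$. If $s\le s_0$, then $\kappa(1-s)\ge1$ and there is nothing to prove.

Otherwise $\mathbb P(Y<a)<1/2$, which implies $a\le\bar y$ and $a\le Q(\xi)$. Also, $Q(\xi)\le b$ whenever $\xi\le s$. On the event $\{\xi\le s\}$, the interval therefore contains $A$, and hence $\Pi_t(A)$. By (10),

$$
\mathbb P\bigl(|\Pi_t(A)-Y|\le2r\bigr)\ge s\,\mathbb P(\xi\le s)=1-\kappa(1-s),
$$

as required.

[Third part: *The square loss*] For $x>0$, let $G(x)=\mathbb P(Y\le\bar y-x)$. Note that $1-G(x)\ge\mathbb P(Y\ge\bar y)>0$. From (10) and the inequality $1-z\le1/(4z)$ for $z>0$,

$$
\mathbb P(\bar y-A\ge x)=\mathbb P\bigl(\xi\le G(x)\bigr)\le\frac1{4\beta}\,\frac{G(x)}{1-G(x)}\le\frac1{4\beta}\Bigl(G(x)+\frac{G(x)^2}{\mathbb P(Y\ge\bar y)}\Bigr).
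$$

Any nonnegative variable $Z$ satisfies $\mathbb EZ^2=\int_0^\infty\!\int_0^\infty\mathbb P(Z\ge x\vee x')\,dx\,dx'$. Since $G(x\vee x')^2\le G(x)G(x')$, integration yields

$$
4\beta\,\mathbb E(\bar y-A)^2\le\mathbb E\bigl[(\bar y-Y)_+^2\bigr]+\frac{\bigl(\mathbb E(\bar y-Y)_+\bigr)^2}{\mathbb P(Y\ge\bar y)} .
$$

We conclude as in the proof of Cantelli's inequality. We have $\mathbb E(\bar y-Y)_+=\mathbb E(Y-\bar y)_+$, so by the Cauchy–Schwarz inequality the last term is at most $\mathbb E[(Y-\bar y)_+^2]$. Therefore $\mathbb E(\bar y-A)^2\le\sigma^2/(4\beta)$.

For $f\in H_t$, fact (8) gives $(\Pi_t(A)-\bar y)^2\le(A-\bar y)^2+(f-\bar y)^2$. Hence

$$
\mathbb E\bigl(\Pi_t(A)-Y\bigr)^2\le\sigma^2+\frac{\sigma^2}{4\beta}+(f-\bar y)^2\le\rho\,\mathbb E(f-Y)^2 .
$$

This establishes (C). The "if" part of the characterization follows, because $\rho\le5/4$ and $(\kappa-1)(\rho-1)\ge1/4$ together imply $\kappa\ge2$. ∎

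## D Proof of the upper bound of Theorem 3

[First part: *One auxiliary rule per threshold*] Fix $r\in\{0,1/T,\dots,1\}$ and $\gamma\in\Gamma$. We combine the gradient trick with a margin $\gamma$, as in the analysis of the perceptron. Starting from $\pi_{j,1}=1$, the auxiliary rule predicts $b_t$ and then computes $g_t$, where

$$
b_t=\frac{\sum_{j\in E_t}\pi_{j,t}f_{j,t}}{\sum_{j\in E_t}\pi_{j,t}},\qquad g_t=\operatorname{sign}(b_t-y_t)\,\mathbb I\{|b_t-y_t|>r+\gamma\}.
$$

It multiplies the weight of each active expert $j$ by $1+\gamma g_t(b_t-f_{j,t})$. The total weight remains equal to $N$, so the inequality $\ln(1+x)\ge x-x^2$ gives

$$
\sum_{t\in\mathcal T_j}\bigl(g_t(b_t-f_{j,t})-\gamma g_t^2\bigr)\le\frac{\ln N}\gamma\qquad\text{for all } j. \tag{11}
$$

Separating the cases $g_t=0$ and $g_t=\pm1$, we see that for every real $x$,

$$
(|b_t-y_t|-r-\gamma)_+-(|x-y_t|-r)_+\le g_t(b_t-x)-\gamma g_t^2 .
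$$

Take $x=f_{\mathbf q,t}$, multiply by $\mathbf q(E_t)$ and sum over $t$. The right-hand side becomes the $\mathbf q$-average of the left-hand sides of (11). Thus

$$
\sum_t\mathbf q(E_t)(|b_t-y_t|-r-\gamma)_+\le\Delta(r)+\frac{\ln N}\gamma,
\quad\text{where }\Delta(r)=\sum_t\mathbf q(E_t)(e_{\mathbf q,t}-r)_+ . \tag{12}
$$

[Second part: *Combining the rules*] We run Figure 1 with two kinds of comparisons, each equal to zero outside the rounds indicated.

- For each $j$ and each auxiliary rule $(r,\gamma)$, on $\mathcal T_j$: $u(a,y)=\varphi(|a-y|/2)$ and $v(y)=\varphi(|b_t-y|)$, where $\varphi(z)=(z-r-\gamma)_+$.
- On each $\mathcal T_j$, and also on $\{1,\dots,T\}$: $u(a,y)=(a-y)^2$ and $v(y)=(x_t-y)^2$.

Then $\ln N\le\Lambda=O(\ln(NT))$.

To verify (C), predict $a=\Pi_t(\mathbb EY)$. This point minimizes the expected square loss over $H_t$, which settles the comparisons of the second kind. For $b\in H_t$, fact (8) gives $|a-b|\le\mathbb E|b-Y|$. Since $\varphi$ is convex and nondecreasing,

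$$
\mathbb E\,\varphi\Bigl(\frac{|a-Y|}2\Bigr)\le\frac12\,\varphi\bigl(\mathbb E|b-Y|\bigr)+\frac12\,\mathbb E\,\varphi(|b-Y|)\le\mathbb E\,\varphi(|b-Y|),
$$

which settles those of the first kind.

All costs are convex in $a$. Replacing $\nu_t$ by the Dirac mass at its mean therefore preserves step 1 and makes the rule deterministic. Since $\Phi_M$ is concave and increasing, the bounds of Lemma 1 can be averaged over $j$ with the weights $q_j$. This proves the statements on the square loss. With (12), it also gives

$$
\sum_t\mathbf q(E_t)\bigl(\widehat e_t/2-r-\gamma\bigr)_+\le\Phi_M\bigl(\Delta(r)+\Lambda/\gamma\bigr). \tag{13}
$$

[Third part: *Choice of $r$ and $\gamma$ in the analysis*] Fix $\mathbf q$ and $k$. Round a minimizer in (3) for $e_{\mathbf q}$ up to a grid point $r$. Then

$$
kr+\Delta(r)\le\mathrm{Top}_{k,\mathbf q}(e_{\mathbf q})+1\qquad\text{and}\qquad\Delta(r)\le k .
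$$

Let $\gamma$ be the largest element of $\Gamma$ not exceeding $\sqrt{\Lambda/k}$, which exists since $\sqrt{\Lambda/k}\ge1/T$. Then $k\gamma\le\sqrt{k\Lambda}$ and $\Lambda/\gamma\le2\sqrt{k\Lambda}+2\Lambda$. The right-hand side of (13) is thus at most $\Delta(r)+O(\sqrt{k\Lambda}+\Lambda)$.

Evaluating the second expression in (3) for $\widehat e$ at the threshold $2(r+\gamma)$, we conclude that

$$
\mathrm{Top}_{k,\mathbf q}(\widehat e)\le2k(r+\gamma)+2\Delta(r)+O\bigl(\sqrt{k\Lambda}+\Lambda\bigr)\le2\,\mathrm{Top}_{k,\mathbf q}(e_{\mathbf q})+O\bigl(\sqrt{k\Lambda}+\Lambda\bigr).\qquad∎
$$
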